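# Recursive restrictive preconditioners of quadratic cost for dense symmetric positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric positive definite matrix $A$ of order $n$ has $n-1$ partitions into leading and trailing unknowns. Each gives a restrictive preconditioner that requires exact solves with both diagonal blocks. We show that the arithmetic mean of these preconditioners can be matched without such solves. For every $A$ we construct a deterministic preconditioner that lies between $A$ and three times this mean and is applied in $O(n^2)$ operations. If $\gamma<1$ bounds the Cauchy–Buniakowskii–Schwarz constants of all $n-1$ partitions, the conjugate gradient method then reaches accuracy $\varepsilon$ in $O(n^2(1-\gamma^2)^{-1/2}\log(1/\varepsilon))$ operations, whatever the condition number of $A$.

A randomized version treats the entrywise product of a Matérn kernel matrix of smoothness $\nu$ with any positive semidefinite matrix having a positive diagonal. Its expected cost is $O(n^2\log(1/\varepsilon))$, uniformly in the dimension $d=O(n/\log n)$ of the points, provided the $(-\alpha)$th powers of their distances have bounded mean for some fixed $\alpha>\nu$. All counts refer to exact arithmetic.

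*MSC:* 65F08; 65F10; 65Y20

*Keywords:* Dense linear system; Restrictive preconditioner; CBS constant; Conjugate gradient method; Kernel matrix

## 1. Introduction

Let $n\ge2$, and consider the system of linear equations

$$Ax=b,\qquad A=(a_{il})\in\mathbb R^{n\times n}\ \text{symmetric positive definite (SPD)},\tag{1.1}$$

with solution $x^*$. The matrix is given by its entries and may be dense. For $0<\varepsilon\le1/2$, a vector $x$ has *accuracy* $\varepsilon$ if $\|x-x^*\|_A\le\varepsilon\|x^*\|_A$. We write $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product, and we count operations in exact real arithmetic.

Cutting the unknowns after position $t$, where $1\le t<n$, gives

$$A=\begin{bmatrix}B_t&E_t\\E_t^T&C_t\end{bmatrix},\qquad \gamma_t=\|B_t^{-1/2}E_tC_t^{-1/2}\|_2<1.\tag{1.2}$$

The number $\gamma_t$ is the constant in the strengthened Cauchy–Buniakowskii–Schwarz (CBS) inequality [1]. The restrictively preconditioned conjugate gradient (RPCG) method of Bai and Li [3], with $C_t$ in place of the Schur complement, uses the preconditioner

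$$R_t=\begin{bmatrix}B_t&O\\E_t^T&C_t\end{bmatrix}\begin{bmatrix}B_t&O\\O&C_t\end{bmatrix}^{-1}\begin{bmatrix}B_t&E_t\\O&C_t\end{bmatrix}.\tag{1.3}$$

It satisfies $\kappa(R_t^{-1}A)=1/(1-\gamma_t^2)$, however ill conditioned $A$ may be. But solving with $B_t$ and $C_t$ can be as hard as solving (1.1).

Bai and Wang [4] proposed inverse-free variants in which both blocks are replaced by approximations. Their theory assumes that approximations of relative error below $1-\gamma_t^2$ are available, and the cost of providing them depends on how well the blocks can already be preconditioned. This leaves a basic question. Can a convergence rate governed by the CBS constants be obtained from the entries of $A$ alone, at the cost of a bounded number of matrix–vector products per step?

We give a positive answer for dense matrices, with the mean over all cuts in place of a single cut. Put

$$\bar R=\frac1{n-1}\sum_{t=1}^{n-1}R_t,\qquad \chi(A)=\lambda_{\max}(A^{-1}\bar R).$$

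For every SPD matrix, Theorem 3.2 provides a deterministic preconditioner $M$ such that

$$A\preceq M\preceq3\bar R,\qquad\text{and }M^{-1}r\text{ is computed in }O(n^2)\text{ operations}.$$

It needs no factorization and no spectral information. Consequently, (1.1) is solved in $O(n^2\sqrt{\chi(A)}\log(1/\varepsilon))$ operations, where

$$\chi(A)\le\frac1{n-1}\sum_{t=1}^{n-1}\frac1{1-\gamma_t^2}\le\kappa_*(A)\tag{1.4}$$

and $\kappa_*(A)$ is the best condition number obtainable by diagonal scaling. Up to an absolute constant, this is never worse than the condition number bound for the optimally scaled conjugate gradient method. It can be much better: the $\gamma_t$ can stay away from $1$ while $\kappa_*(A)$ grows at least like $n^{2a}$, for any fixed $a<1$.

Our second result replaces sharp cuts by smooth random ones. Let $\Omega_\nu$ be the Matérn kernel matrix of smoothness $\nu>0$ on distinct points $p_1,\dots,p_n\in\mathbb R^d$. Fix $\alpha>\nu$ and put

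$$\mathcal E=\sum_{i\ne l}\max\{1,\|p_i-p_l\|_2^{-\alpha}\}.\tag{1.5}$$

Let $W$ be any positive semidefinite matrix with positive diagonal. Given the points, Theorem 5.1 solves systems with the matrix $W\circ\Omega_\nu$, to accuracy $\varepsilon$ in mean square, in $O((\mathcal E+nd\log\mathcal E)\log(1/\varepsilon))$ expected operations. The constant depends only on $\nu$ and $\alpha$, and no regularization is needed.

To our knowledge, neither cost bound was known. Methods that see $A$ only through matrix–vector products need order $\sqrt{\kappa(A)}\log(1/\varepsilon)$ products in the worst case [7]. With access to the entries, accelerated coordinate descent [16] costs $O(n^2\lambda_{\min}(A)^{-1/2}\log(1/\varepsilon))$ for unit diagonal. That bound and ours are incomparable. The recent solver [13] is nearly quadratic for sparse matrices but cubic for dense ones.

Nearly quadratic solvers are known for matrices that are well conditioned apart from a limited number of large eigenvalues [8,9], and for spectral approximations of graph Laplacians [12]. The latter paper also computes nearly optimal diagonal scalings, with a polynomial overhead in $\kappa_*(A)$. For kernels that are Green's functions of elliptic operators, nearly linear solvers exist [19], but their bounds deteriorate exponentially with $d$.

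The ingredients of our construction have precedents. Nested block iterations are studied in [15]. Polynomial stabilization of a recursion is due to Axelsson and Vassilevski [2], who recur on one block and require the other to be easy. Gradient sliding [14] also uses cheap operators more often than expensive ones. Inequalities of the form (2.3) below occur for polynomial smoothers [5], and our treatment of one sweep follows subspace correction theory [10,22]. Section 4 borrows from hashing by random projections [6] and random Fourier features [18]; random partitions for block Gauss–Seidel are studied in [21]. The new point is that the inner systems need never be solved to any relative accuracy. We bound their errors by energies of pieces of the vector, and sum those energies over the whole recursion.

Section 2 describes the general recursion and proves its basic inequality. Section 3 treats two deterministic choices of the blocks, and Section 4 a randomized one. Applications are given in Section 5 and concluding remarks in Section 6.

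## 2. General description of recursive restrictive preconditioners

We use a finite rooted tree whose nodes carry index sets. The root has depth $0$ and carries $\{1,\dots,n\}$. A node with one index is a leaf. A node $J$ with at least two indices is *inner* and has ordered children $J_1,\dots,J_q\subseteq J$, such that every index of $J$ lies in one or two children. Empty children are skipped. Different nodes may carry the same set.

We write $A_J$ for the principal submatrix on $J$ and identify vectors on $J$ with their extensions by zero.

For an integer $m\ge1$, let $T_{m+1}$ be the Chebyshev polynomial of the first kind, and put

$$\rho_m(\lambda)=\frac{1-T_{m+1}(1-2\lambda)}{2(m+1)^2\lambda},\qquad P_m(\lambda)=\frac{1-\rho_m(\lambda)}\lambda=\sum_{h=0}^{m-1}c_h\lambda^h,\qquad \delta=\frac3{m(m+2)}.$$

Both functions are polynomials, since $T_{m+1}(1)=1$ and $\rho_m(0)=1$. The first is the normalized Fejér kernel:

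$$\rho_m(\sin^2\phi)=\frac{\sin^2((m+1)\phi)}{(m+1)^2\sin^2\phi}.\tag{2.1}$$

**Lemma 2.1.** *For $0<\lambda\le1$ we have $0\le\rho_m(\lambda)\le\delta/(\delta+\lambda)$, and hence*

$$\lambda\le1/P_m(\lambda)\le\lambda+\delta.$$

**Proof.** Let $k=m+1$ and $\lambda=\sin^2\phi$ with $0<\phi\le\pi/2$. We may assume $\sin k\phi\ne0$. By (2.1), the upper bound on $\rho_m$ is equivalent to

$$k^2\csc^2k\phi-\csc^2\phi\ge(k^2-1)/3.$$

The function $H(u)=\csc^2u-u^{-2}=\frac13+\frac{u^2}{15}+\cdots$ has nonnegative Taylor coefficients, so it increases on $(0,\pi)$. If $\phi<\pi/k$, the left side therefore equals $k^2H(k\phi)-H(\phi)\ge(k^2-1)/3$. If $\phi\ge\pi/k$, then $\sin\phi\ge2/k$ and the left side is at least $3k^2/4$. The last assertion follows from $1/P_m=\lambda/(1-\rho_m)$. $\square$

The preconditioner $M_J$ is defined through the action of its inverse.

**Method 2.1** (COMPUTATION OF $z=M_J^{-1}r$).

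> If $J=\{i\}$, return $r/a_{ii}$.
>
> Otherwise set $z=0$. For $h=m-1,\dots,0$, replace $z$ by $N_J^{-1}(c_hr+A_Jz)$. Return $z$.

Here $w=N_J^{-1}f$ is computed by two sweeps:

> Set $w=0$. For $k=1,\dots,q$, compute $u_k=M_{J_k}^{-1}\big((f-A_Jw)|_{J_k}\big)$ and add $u_k$ to $w$.
>
> Reset $w=0$. For $k=q,\dots,1$, compute $v_k=u_k-M_{J_k}^{-1}\big((A_Jw)|_{J_k}\big)$ and add $v_k$ to $w$.

Thus $M_J^{-1}=P_m(N_J^{-1}A_J)N_J^{-1}$ is a fixed linear operator. For two disjoint children, $N_J$ is the preconditioner of the method BJ-RPCG(a) in [4], with $M_{J_1}$ and $M_{J_2}$ as the approximate blocks. We write $M$ for the preconditioner at the root, and define the *excess*

$$X_J(x)=x^T(M_J-A_J)x.$$

**Theorem 2.1.** *Let $A$ be SPD. Then*

(i) *every $M_J$ is SPD and $M_J\succeq A_J$;*

(ii) *if $J$ is inner, $x=v_1+\dots+v_q$ with $v_k$ supported in $J_k$, and $y_k=\sum_{l>k}v_l$, then*

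$$X_J(x)\le\delta\Big(\sum_{k=0}^{q-1}\|y_k\|_A^2+\sum_{k=1}^qX_{J_k}(v_k)\Big);\tag{2.2}$$

(iii) *one application of $M^{-1}$ costs $O(m\mathcal W)$ operations, where*

$$\mathcal W=\sum_{J\ \mathrm{inner}}(2m)^{\operatorname{depth}J}|J|^2.$$

**Proof.** We prove (i) and (ii) by induction from the leaves, where $M_J=A_J$. Let $\Pi$ be the surjective map $(v_1,\dots,v_q)\mapsto\sum_kv_k$. Write

$$\Pi^TA_J\Pi=\mathbf D+\mathbf L+\mathbf L^T,$$

with $\mathbf D=\operatorname{Diag}(A_{J_k})$ and $\mathbf L$ strictly block lower triangular. Put $\mathbf M=\operatorname{Diag}(M_{J_k})$, so that $\mathbf M\succeq\mathbf D$. The matrix

$$\mathbf N=(\mathbf M+\mathbf L)\mathbf M^{-1}(\mathbf M+\mathbf L^T)=\Pi^TA_J\Pi+(\mathbf M-\mathbf D)+\mathbf L\mathbf M^{-1}\mathbf L^T$$

is SPD. The two sweeps solve $(\mathbf M+\mathbf L)u=\Pi^Tf$ and $(\mathbf M+\mathbf L^T)v=\mathbf Mu$. Hence $N_J^{-1}=\Pi\mathbf N^{-1}\Pi^T$, which gives

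$$x^TN_Jx=\min_{\Pi v=x}v^T\mathbf Nv.$$

For $\Pi v=x$ we have

$$v^T\mathbf Nv=\|x\|_A^2+\sum_{k=1}^qX_{J_k}(v_k)+\sum_{k=1}^{q-1}\big\|(Ay_k)|_{J_k}\big\|^2_{M_{J_k}^{-1}}.$$

In particular $N_J\succeq A_J$, so the eigenvalues of $N_J^{-1}A_J$ lie in $(0,1]$. Diagonalizing $A_J$ and $N_J$ simultaneously and applying Lemma 2.1, we find that $M_J$ is SPD and

$$A_J\preceq M_J\preceq A_J+\delta N_J.\tag{2.3}$$

This proves (i).

Since $M_{J_k}^{-1}\preceq A_{J_k}^{-1}$, the $k$th term of the last sum is at most the squared $A$-norm of the $A$-orthogonal projection of $y_k$ onto the vectors supported in $J_k$. It is therefore at most $\|y_k\|_A^2$. As $y_0=x$, (2.3) yields (ii).

For (iii), each sweep at $J$ uses $\sum_k|J_k||J|\le2|J|^2$ multiplications outside its recursive calls. A call at $J$ thus costs $O(m|J|^2)$, including the divisions at its leaf children, and calls each child $2m$ times. A node of depth $j$ is called $(2m)^j$ times. $\square$

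Each level multiplies the excess by about $m^{-2}$ and the number of calls by $2m$. Splitting into $q$ parts produces $q$ times as many terms in (2.2), while the number of matrix entries involved falls by a factor of order $q$. Both sums can therefore be made to converge by taking $\sqrt q\ll m\ll q$.

## 3. Two deterministic restrictive preconditioners

For real $s$, let $x_{>s}$ be the vector obtained from $x$ by setting the entries with index $i\le s$ to zero. Split $x=(y^T,z^T)^T$ as in (1.2), and let $S_t=C_t-E_t^TB_t^{-1}E_t$. Then

$$x^TAx=\|y+B_t^{-1}E_tz\|_{B_t}^2+z^TS_tz,\qquad x^TR_tx=\|y+B_t^{-1}E_tz\|_{B_t}^2+z^TC_tz.$$

Since $\lambda_{\min}(C_t^{-1}S_t)=1-\gamma_t^2$, it follows that

$$A\preceq R_t\preceq\frac A{1-\gamma_t^2},\qquad \|x_{>t}\|_A^2\le x^TR_tx\le\|x\|_A^2+\|x_{>t}\|_A^2.\tag{3.1}$$

Suppose $D\preceq A\preceq\kappa D$ with $D$ diagonal, and let $D_t$ be its trailing block. Then $S_t\succeq D_t$ and $C_t\preceq\kappa D_t$, so $1/(1-\gamma_t^2)\le\kappa$. Together with (3.1), this proves (1.4).

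### 3.1. The preconditioner with disjoint blocks

Take $m=10$ and $q=30$. Split every inner node into $q$ consecutive disjoint parts whose sizes differ by at most one.

**Theorem 3.1.** *Let $A$ be SPD and $\gamma=\max_t\gamma_t$. For this tree, $M^{-1}$ is applied in $O(n^2)$ operations, and*

$$A\preceq M\preceq\Big(1+\frac{12}{1-\gamma^2}\Big)A.$$

**Proof.** An inner node of depth $j$ has $2\le|J|\le\lceil n/q^j\rceil$, and hence $|J|\le2n/q^j$. Nodes of equal depth are disjoint, so

$$\mathcal W\le2n^2\sum_{j\ge0}(2m/q)^j=6n^2.$$

Apply (2.2) repeatedly, taking for each $v_k$ the restriction of $x$ to $J_k$. Every vector $y_k$ that occurs has the form $x_{>s}-x_{>t}$, so (3.1) gives $\|y_k\|_A^2\le4\|x\|_A^2/(1-\gamma^2)$. Depth $j$ contributes at most $q^{j+1}$ such terms, each with weight $\delta^{j+1}$. Since $\delta q=3/4$, the weights sum to at most $3$. $\square$

### 3.2. The preconditioner with overlapping blocks

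Overlap allows us to replace the worst cut by the mean over all cuts. Take $m=330$ and $q+1=10m$, so that

$$11(q+1)\delta\le1,\qquad 8m/(q+1)=4/5.\tag{3.2}$$

Attach a real interval $I=(s_-,s_+]$ to each node, with $J=I\cap\mathbb Z$. The root has $I=(0,n]$. At an inner node, divide $I$ into equal consecutive cells $\Delta_0,\dots,\Delta_q$, each open on the left and closed on the right. The $k$th child receives $I_k=\Delta_{k-1}\cup\Delta_k$.

**Theorem 3.2.** *Let $A$ be SPD. For this tree, $M^{-1}$ is applied in $O(n^2)$ operations, and*

$$\|x\|_A^2\le x^TMx\le2\|x\|_A^2+\frac1n\sum_{t=0}^{n-1}\|x_{>t}\|_A^2\qquad(x\in\mathbb R^n).\tag{3.3}$$

*In particular, $A\preceq M\preceq3\bar R$. The conjugate gradient method with preconditioner $M$, started from zero, reaches accuracy $\varepsilon$ in*

$$O\big(n^2\sqrt{\chi(A)}\log(1/\varepsilon)\big)$$

*operations. All implied constants are absolute.*

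**Proof.** We first bound the cost. Intervals of depth $j$ have length $L_j=n(2/(q+1))^j$. An inner node has $L_j>1$, so $|J|\le2L_j$. Each index lies in at most $2^j$ nodes of depth $j$. By (3.2),

$$\mathcal W\le\sum_{j\ge0}(2m)^j\cdot2^jn\cdot2L_j=10n^2.$$

Next we show by induction that, for $x$ supported in $J$,

$$X_J(x)\le\|x\|_A^2+Q_I(x),\qquad Q_I(x)=\frac1{|I|}\int_I\|x_{>s}\|_A^2\,ds.\tag{3.4}$$

This is trivial at leaves. At an inner node, put $U(s)=\|x_{>s}\|_A^2$ and let $\sigma_k$ be the mean of $U$ over $\Delta_k$. Then

$$\sum_{k=0}^q\sigma_k=(q+1)Q_I(x).$$

For the analysis only, let $s_k$ be uniformly distributed in $\Delta_k$ for $1\le k<q$, and put $s_0=s_-$ and $s_q=s_+$. Define

$$y_k=\mathbb E\,x_{>s_k},\qquad v_k=y_{k-1}-y_k,\qquad \tau_k=\mathbb E\,U(s_k).$$

Then $y_0=x$, $y_q=0$, and $v_k$ is supported in $J_k$, so (2.2) applies. Moreover $\tau_0=\|x\|_A^2$, $\tau_q=0$, and $\tau_k=\sigma_k$ for the other $k$. Convexity gives

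$$\|y_k\|_A^2\le\tau_k,\qquad\|v_k\|_A^2\le2(\tau_{k-1}+\tau_k).$$

For any $s$, the vector $(x_{>s_{k-1}}-x_{>s_k})_{>s}$ is one of

$$x_{>s_{k-1}}-x_{>s_k},\qquad x_{>s}-x_{>s_k},\qquad 0.$$

Its squared $A$-norm is thus at most $2(U(s)+U(s_{k-1})+U(s_k))$. Using convexity again and averaging over $s\in I_k$, we obtain

$$Q_{I_k}(v_k)\le\sigma_{k-1}+\sigma_k+2(\tau_{k-1}+\tau_k).$$

The induction hypothesis now gives

$$\sum_{k=1}^qX_{J_k}(v_k)\le\sum_{k=1}^q\big[\sigma_{k-1}+\sigma_k+4(\tau_{k-1}+\tau_k)\big]\le4\|x\|_A^2+10(q+1)Q_I(x).$$

Also $\sum_{k=0}^{q-1}\|y_k\|_A^2\le\|x\|_A^2+(q+1)Q_I(x)$. Hence (2.2) yields

$$X_J(x)\le\delta\big(5\|x\|_A^2+11(q+1)Q_I(x)\big),$$

and (3.4) follows from (3.2).

At the root, (3.4) and Theorem 2.1(i) give (3.3). By (3.1), both $\|x\|_A^2$ and the last term of (3.3) are at most $x^T\bar Rx$. Therefore $M\preceq3\bar R$ and $\kappa(M^{-1}A)\le3\chi(A)$. The usual conjugate gradient estimate [1] completes the proof. $\square$

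The mean itself can also be inverted up to a constant factor. Let $\Theta$ be the SPD matrix with entries $1+\min(i,l)/n$.

**Corollary 3.1.** *Let $W$ be positive semidefinite with positive diagonal, and let $M_G$ be the preconditioner of Theorem 3.2 for $G=W\circ\Theta$. Then $G\preceq M_G\preceq5G$. For $W=A$ we have*

$$\tfrac12\bar R\preceq M_G\preceq10\bar R.$$

**Proof.** The matrix $G$ is SPD by the Schur product theorem. Put $U(t)=x_{>t}^TWx_{>t}$ and $Q=\frac1n\sum_{t=0}^{n-1}U(t)$. Then $x^TGx=U(0)+Q$, and

$$\frac1n\sum_{t=0}^{n-1}\|x_{>t}\|_G^2=Q+\frac1{n^2}\sum_{s,t=0}^{n-1}U(\max(s,t))\le3Q.$$

So (3.3) gives $M_G\preceq5G$. For $W=A$, (3.1) gives $\frac12\bar R\preceq G\preceq2\bar R$. $\square$

These proofs remain valid when the entries of $A$ are square blocks of a common order $n_0$ and only cuts between blocks are counted. Factorizing the leaves costs $O(nn_0^2)$ operations once. Thus, for $n_0\le\sqrt n$, the same cost bound holds with the optimal block diagonal scaling in (1.4).

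## 4. Randomized choices of the index sets

Suppose now that unknown $i$ is attached to a given point $p_i\in\mathbb R^d$, and that the points are distinct. For $\nu>0$, the Matérn kernel matrix is defined by

$$(\Omega_\nu)_{il}=\int_0^\infty e^{-v\|p_i-p_l\|_2^2/2}f_\nu(v)\,dv,\qquad f_\nu(v)=\frac{v^{-1-\nu}e^{-1/(2v)}}{2^\nu\Gamma(\nu)}.\tag{4.1}$$

Here $f_\nu$ is a probability density. At distance $r$ the integral equals the familiar expression $2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$, which is $e^{-r}$ for $\nu=1/2$. Other correlation lengths are obtained by rescaling the points.

Fix $\alpha>\nu$. Choose $m$ so large that

$$\beta=(4m)^{1/\alpha}\quad\text{satisfies}\quad\delta\beta^{2\nu}\le1/2,\tag{4.2}$$

which is possible because $2\nu/\alpha<2$. Put $q=96m$. For $k=1,\dots,q$, let $\Lambda_k$ be the open arc of $\mathbb R/2\pi\mathbb Z$ with centre $2\pi k/q$ and length $4\pi/q$. Every point of the circle lies in one or two arcs.

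Draw the following independently: a number $\omega>0$ with $\omega^2$ uniform on $[1,2]$, standard Gaussian vectors $g_0,g_1,\ldots\in\mathbb R^d$, and uniform angles $\zeta_0,\zeta_1,\dots$. An inner node $J$ of depth $j$ receives the children

$$J_k=\{i\in J:\theta_j(i)\in\Lambda_k\},\qquad \theta_j(i)=\omega\beta^jg_j^Tp_i+\zeta_j\pmod{2\pi}.\tag{4.3}$$

Drawing a scalar random variable and taking an integer part each count as one operation. In this section, constants depend only on $\nu$ and $\alpha$.

**Theorem 4.1.** *Let $A$ be SPD, let $0<\nu<\alpha$, and let $\mathcal E$ be given by (1.5). Then*

(i) *the tree (4.3) is almost surely finite, its construction takes $O(\mathcal E+nd\log\mathcal E)$ expected operations, and one application of $M^{-1}$ takes $O(\mathcal E)$ expected operations;*

(ii) *almost surely $M\succeq A$, and there is a constant $c_*=c_*(\nu,\alpha)$ such that*

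$$\mathbb EM\preceq c_*(A+A\circ\Omega_\nu).$$

**Proof.** We begin with (i). Fix $i\ne l$ and put $r=\|p_i-p_l\|_2$. Let $Z_h\le2$ be the number of arcs containing both $\theta_h(i)$ and $\theta_h(l)$. The number of nodes of depth $j$ containing both indices is $\prod_{h<j}Z_h$. Given $\omega$, the $Z_h$ are independent.

Let $j_0$ be the least nonnegative integer with $\beta^{j_0}r\ge1$. For $h\ge j_0$ and fixed $\omega$, the difference $\theta_h(i)-\theta_h(l)$ is a centred Gaussian of variance at least one, reduced modulo $2\pi$. By its Fourier series, its density is at most

$$\frac1{2\pi}\sum_{k\in\mathbb Z}e^{-k^2/2}<\frac3{2\pi}.$$

We have $Z_h=0$ unless this difference is within $4\pi/q$ of zero. Hence $\mathbb E(Z_h\mid\omega)\le24/q=1/(4m)$, and

$$\mathbb E\sum_{j\ge0}(2m)^j\prod_{h<j}Z_h\le\sum_{j\le j_0}(4m)^j+(4m)^{j_0}\sum_{j>j_0}2^{j_0-j}\le3(4m)^{j_0}.$$

By the choice of $\beta$ and $j_0$, we have $(4m)^{j_0}=\beta^{\alpha j_0}\le4m\max\{1,r^{-\alpha}\}$. Since $|J|^2\le2|J|(|J|-1)$ at inner nodes, summing over ordered pairs gives

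$$\mathbb E\mathcal W\le24m\mathcal E.$$

This proves finiteness and, by Theorem 2.1(iii), the cost of an application.

The number of levels containing inner nodes is at most $1+\log_2\mathcal W$, whose expectation is $O(\log\mathcal E)$ by Jensen's inequality. The angles cost $O(nd)$ operations per level, and forming all children costs $O(\mathcal W)$. This proves (i).

For (ii), fix smooth functions $\varphi_k\ge0$ on the circle, supported in $\Lambda_k$, with $\sum_k\varphi_k=1$. Put $\psi_k=\sum_{l>k}\varphi_l$ for $0\le k<q$. Functions of the vector $\theta_j$ are taken entrywise. At every inner node of depth $j$, we split the current vector by multiplying it by the $\varphi_k(\theta_j)$. Repeated use of (2.2) gives

$$x^T(M-A)x\le\sum_{j\ge0}\delta^{j+1}Y_j,\tag{4.4}$$

where

$$Y_j=\sum_{k=0}^{q-1}\ \sum_{k_0,\dots,k_{j-1}=1}^q\big\|\psi_k(\theta_j)\circ\varphi_{k_{j-1}}(\theta_{j-1})\circ\dots\circ\varphi_{k_0}(\theta_0)\circ x\big\|_A^2.$$

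Terms that do not correspond to inner nodes are nonnegative and have simply been added.

We average first over the angles $\zeta_h$. Using Fourier coefficients for the normalized measure on the circle, put

$$\mu(\ell)=\sum_k|\widehat\varphi_k(\ell)|^2,\qquad\mu'(\ell)=\sum_k|\widehat\psi_k(\ell)|^2\qquad(\ell\in\mathbb Z).$$

Both sequences have finite moments of all orders. Since $\sum_k\varphi_k^2\le1$, we also have

$$\sum_\ell\mu(\ell)\le1.\tag{4.5}$$

Let $e_\xi\in\mathbb C^n$ have entries $\exp(\mathrm i\,\xi^Tp_i)$, and extend $\|\cdot\|_A$ to $\mathbb C^n$ as a Hermitian norm. Parseval's identity in $\zeta_0,\dots,\zeta_j$ gives

$$\mathbb E_\zeta Y_j=\sum_{\boldsymbol\ell\in\mathbb Z^{j+1}}w_{\boldsymbol\ell}\,\|e_{\xi(\boldsymbol\ell)}\circ x\|_A^2,$$

with

$$w_{\boldsymbol\ell}=\mu'(\ell_j)\prod_{h<j}\mu(\ell_h),\qquad\xi(\boldsymbol\ell)=\omega\sum_{h=0}^j\ell_h\beta^hg_h.$$

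Next we average over the $g_h$ and $\omega$. For a standard Gaussian vector $g$, define

$$F(v)=\mathbb E\|e_{\sqrt v\,g}\circ x\|_A^2=\sum_{i,l}a_{il}x_ix_le^{-v\|p_i-p_l\|_2^2/2}.$$

Then $F\ge0$, $F(0)=\|x\|_A^2$, and

$$\int_0^\infty F(v)f_\nu(v)\,dv=x^T(A\circ\Omega_\nu)x.\tag{4.6}$$

Given $\omega$, the vector $\xi(\boldsymbol\ell)$ has independent centred Gaussian entries of variance $\omega^2V_{\boldsymbol\ell}$, where $V_{\boldsymbol\ell}=\sum_h\ell_h^2\beta^{2h}$. This number is either $0$ or at least $1$. For $V\ge1$ we have $f_\nu\ge c^{-1}V^{-1-\nu}$ on $[V,2V]$, so

$$\mathbb E_\omega F(\omega^2V)=\frac1V\int_V^{2V}F(v)\,dv\le cV^\nu\,x^T(A\circ\Omega_\nu)x.$$

It follows that

$$\mathbb EY_j\le c'\,x^T(A+A\circ\Omega_\nu)x\sum_{\boldsymbol\ell}w_{\boldsymbol\ell}(1+V_{\boldsymbol\ell}^\nu).$$

Finally, $V_{\boldsymbol\ell}^\nu\le(j+1)^\nu\beta^{2\nu j}\sum_h|\ell_h|^{2\nu}$. By (4.5) and the finiteness of the moments, the sum over $\boldsymbol\ell$ is at most $c''(j+1)^{\nu+1}\beta^{2\nu j}$. Condition (4.2) now makes the expectation of the series (4.4) converge, which proves (ii). $\square$

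Part (ii) does not bound the condition number for an individual tree. It does control each fixed error vector, and restarting makes this sufficient. Suppose a number $K\ge1$ is known such that

$$A+A\circ\Omega_\nu\preceq K^2A.\tag{4.7}$$

**Method 4.1** (THE RESTARTED RPCG METHOD).

> Set $x=0$ and $k=\lceil2\sqrt{c_*}\,K\rceil$. Repeat the following $\lceil\log_2(1/\varepsilon)\rceil$ times.
>
> Draw a new independent tree (4.3). Starting from $x$, perform $k$ conjugate gradient steps with its preconditioner $M$, and replace $x$ by the result.

**Theorem 4.2.** *Under the conditions of Theorem 4.1 and (4.7), the output of Method 4.1 satisfies*

$$\mathbb E\|x-x^*\|_A^2\le\varepsilon^2\|x^*\|_A^2.\tag{4.8}$$

*The expected number of operations is $O\big((K\mathcal E+nd\log\mathcal E)\log(1/\varepsilon)\big)$.*

**Proof.** Let $e$ and $e'$ be the errors before and after one cycle. The spectrum of $M^{-1}A$ lies in $(0,1]$. There, Lemma 2.1 and (2.1) give $\lambda\rho_k(\lambda)^2\le\lambda\rho_k(\lambda)\le(k+1)^{-2}$. The polynomial $\rho_k$ has degree $k$ and $\rho_k(0)=1$, so the minimizing property of conjugate gradients yields

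$$\|e'\|_A^2\le\|\rho_k(M^{-1}A)e\|_A^2\le\frac{e^TMe}{(k+1)^2}.$$

The new tree is independent of $e$. By Theorem 4.1(ii) and (4.7), $\mathbb E(\|e'\|_A^2\mid e)\le\frac14\|e\|_A^2$. Iteration gives (4.8). The cost follows from Theorem 4.1(i) and $\mathcal E\ge n(n-1)$. $\square$

## 5. Applications and examples

For a large class of kernel matrices, condition (4.7) holds automatically.

**Theorem 5.1.** *Let $0<\nu<\alpha$, and let $p_1,\dots,p_n\in\mathbb R^d$ be distinct. Suppose*

$$A=W\circ\Omega_\nu+D,$$

*where $W$ is positive semidefinite with positive diagonal and $D\succeq0$ is diagonal. Given $A$, $b$ and the points, Method 4.1 achieves (4.8) in*

$$O\big((\mathcal E+nd\log\mathcal E)\log(1/\varepsilon)\big)$$

*expected operations, with a constant depending only on $\nu$ and $\alpha$. If $\mathcal E=O(n^2)$ and $d=O(n/\log n)$, this is $O(n^2\log(1/\varepsilon))$.*

**Proof.** Gaussian kernel matrices on distinct points are SPD, hence so are $\Omega_\nu$ and $A$. The matrix $\Omega_\nu\circ\Omega_\nu$ has the form (4.1) with the convolution $f_\nu*f_\nu$ in place of $f_\nu$. Now

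$$(f_\nu*f_\nu)(v)=2\int_0^{v/2}f_\nu(u)f_\nu(v-u)\,du\le2\max_{[v/2,v]}f_\nu\le2^{\nu+2}f_\nu(v).$$

Thus $\Omega_\nu\circ\Omega_\nu\preceq2^{\nu+2}\Omega_\nu$. The Schur product theorem and $D\circ\Omega_\nu=D$ give (4.7) with $K^2=1+2^{\nu+2}$. Theorem 4.2 applies. $\square$

When all entries of $W$ equal one, this covers Matérn interpolation, and Gaussian process regression at every noise level.

The hypothesis on $\mathcal E$ requires no uniform spacing. For instance, let the points be independent samples from a law with $\Pr(\|p-p'\|_2\le r)\le cr^{d_0}$ for $r\le1$, where $d_0>\nu$. Then $\mathbb E\mathcal E=O(n^2)$ for every $\alpha\in(\nu,d_0)$, with a constant depending only on $c$, $d_0$ and $\alpha$.

**Example 5.1** (bounded CBS constants and large condition number). This example is classical; see [11,17,20]. Fix $0<a<1$, and let $A$ be the Toeplitz matrix with symbol $w(\phi)=|\tan(\phi/2)|^a$.

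The function $f(z)=((1-z)/(1+z))^a$ belongs to the Hardy space $H^1$. On the unit circle it has modulus $w$ and argument $\pm\pi a/2$, so

$$|w-f\cos(\pi a/2)|=w\sin(\pi a/2).$$

If the trigonometric polynomials $Y$ and $Z$ have frequencies at most $t$ and greater than $t$, respectively, then $\int fZ\overline Y=0$. The Cauchy–Schwarz inequality therefore gives $\gamma_t\le\sin(\pi a/2)$ for all $t$ and $n$.

The Rayleigh quotients of $(1,1,1,\dots)^T$ and $(1,-1,1,\dots)^T$ are the Fejér means of $w$ at $0$ and $\pi$. They are of order $n^{-a}$ and $n^a$. A diagonal quadratic form takes the same value on both vectors, so $\kappa_*(A)\ge c(a)n^{2a}$.

Per digit of accuracy, the standard bounds are therefore of order at least $n^{2+a}$ for optimally scaled conjugate gradients and $n^{2+a/2}$ for accelerated coordinate descent. Theorems 3.1 and 3.2 give $O(n^2)$.

Our methods make no use of the Toeplitz structure. The quantities $1/(1-\gamma_t^2)$ stay bounded under spectrally equivalent perturbations. Moreover, $\gamma_t\le\gamma$ is equivalent to $A\succeq(1-\gamma)\operatorname{Diag}(B_t,C_t)$. This condition is preserved by sums, and by entrywise products with positive semidefinite matrices having a positive diagonal.

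**Example 5.2** (stability under smooth multipliers). Suppose that, for some $s\ge0$ and a known $K_0$,

$$\|e_\xi\circ x\|_A\le K_0(1+\|\xi\|_2)^s\|x\|_A\qquad(\xi\in\mathbb R^d,\ x\in\mathbb R^n).$$

This is the way Sobolev norms of order $\pm s$ behave, and it places no uniform bound on sharp cuts. Given $\alpha>s$, choose $\nu\in(s,\alpha)$. The density $f_\nu$ has a finite moment of order $s$, so (4.6) gives (4.7) with $K=c(d,s,\alpha)K_0$.

Theorem 4.2 then gives the cost $O(K_0\mathcal E\log(1/\varepsilon))$, now with a constant that also depends on $d$. On a regular grid in the unit cube, $\mathcal E=O(n^2)$ for $\alpha<d$. For bounded $K_0$, the cost per digit is thus quadratic for every order $s<d$.

## 6. Conclusion and remarks

For dense SPD systems, the approximations of the diagonal blocks that an inverse-free RPCG method needs can be generated by the method itself. At quadratic cost per step, the resulting preconditioner is as good, up to a factor of three, as the mean of all the exact restrictive preconditioners (1.3). A uniform CBS bound over all cuts therefore suffices for a solver whose cost per digit is proportional to the size of its input.

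Two natural strengthenings would have consequences for all dense systems.

First, take $A=\operatorname{Diag}(B,I)$ with an arbitrary SPD block $B$ of order $n/2$. Then $R_t=A$ for more than half of the cuts. A version of Theorem 3.2 with the best cut, or with the harmonic mean of the $R_t$, would thus solve every dense SPD system in $O(n^2\log(1/\varepsilon))$ operations.

Second, let $\nu<1$ and place the points at the vertices of a regular simplex with a small edge length $r$. Then $1-(\Omega_\nu)_{il}=\eta$ for $i\ne l$, with $\eta$ of order $r^{2\nu}$. Every unit-diagonal matrix $A\succeq\eta I$ has the form $W\circ\Omega_\nu$, and $\mathcal E$ is of order $n^2\eta^{-\alpha/(2\nu)}$. Allowing $\alpha<\nu$ in Theorem 5.1 would therefore improve the exponent $1/2$ of accelerated coordinate descent for general matrices.

We have not optimized the constants, which are large in Theorems 3.2 and 4.1. We have not analysed rounding errors or carried out numerical experiments. The savings come from the decreasing number of entries in the diagonal blocks of a dense matrix. Whether bounded CBS constants alone permit nearly linear cost for sparse matrices is not settled here.
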